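# THE SIZE OF THE CONJUGATE LOCUS AT INFINITY IN DISCOUNTED VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blot and Hayek call $+\infty$ conjugate to $\tau$ along an extremal when a nontrivial Jacobi field vanishes at $\tau$ and tends to zero at infinity. We ask for how many initial data $(\tau,\eta)\in\mathbb R\times\mathbb R^n$ this happens along an optimal path. The Lagrangian is $C^4$, and we assume that, after division by a discount factor $e^{-\delta t}$, it satisfies a uniform Legendre condition along the path and has bounded derivatives of orders two to four in the state and velocity near it. These data then form a set of Hausdorff dimension at most $n-\frac12$, which is the best bound under our assumptions. We also find the best bound when the Jacobi field may grow like $e^{at}$, $a<\delta/2$. It changes form at $a=\delta/4$ and $a=\delta/3$, and it tends to $n+1$ as $a\to\delta/2$. The examples showing sharpness are nonautonomous.

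**AMS Subject Classification.** 49K05, 49L99, 28A78.

## INTRODUCTION

To each initial datum $(\tau,\eta)\in\mathbb R\times\mathbb R^n$ corresponds the problem

$$\text{Maximize }\int_\tau^{+\infty}L(t,x(t),\dot x(t))\,dt\quad\text{subject to }x(\tau)=\eta .$$

Along a solution, no point of $(\tau,+\infty)$ is conjugate to $\tau$ [3]. The sufficient condition in a neighbourhood of constant radius stated by Blot and Hayek ([4], Th. 6) asks for more: $+\infty$ must not be conjugate to $\tau$ either. We determine how large the set of initial data can be at which this additional requirement fails.

The answer is part of a more general one. Let $\delta$ be the discount rate. Let $\Gamma_a$ be the set of initial data of the optimal paths which satisfy the uniform bounds of Section 4 and carry a nontrivial Jacobi field vanishing at $\tau$ and of size $O(e^{at})$. For $a<\delta/2$, we prove that the supremum of the Hausdorff dimension $\dim\Gamma_a$ over all $C^4$ Lagrangians is $D_n(a/\delta)$, where

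$$D_n(\alpha):=\begin{cases}
n-\frac12 & \text{if }\alpha\le\frac14,\\[2pt]
n-2+6\alpha & \text{if }\frac14\le\alpha\le\frac13\text{ and } n\ge2,\\[2pt]
\dfrac{\alpha}{1-2\alpha} & \text{if }\frac14\le\alpha\le\frac13\text{ and } n=1,\\[6pt]
n-1+\dfrac{2\alpha}{1-\alpha} & \text{if }\frac13\le\alpha<\frac12 .
\end{cases}$$

We assume neither concavity in the state nor convergence of the optimal paths.

Sections 1 and 2 fix the framework and the notation. Section 3 reviews earlier work, and Section 4 lists the assumptions. In Section 5 we prove the upper bounds, and in Section 6 we apply them to the autonomous problems of growth theory. In Section 7 we construct the examples. The Appendix contains the facts that we need about short extremals.

## 1. FRAMEWORK AND OPTIMALITY

Let $\mathcal O\subset\mathbb R\times\mathbb R^n\times\mathbb R^n$ be open, with convex sections $\{v:(t,x,v)\in\mathcal O\}$. We fix $L\in C^4(\mathcal O,\mathbb R)$ and $\delta>0$.

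A *path from* $z=(\tau,\eta)$ is a function $x\in C^1([\tau,+\infty),\mathbb R^n)$ such that $x(\tau)=\eta$ and $(t,x(t),\dot x(t))\in\mathcal O$ for all $t$. We write
$$J_T(x):=\int_\tau^TL(t,x,\dot x)\,dt,$$
and $J(x):=\lim_{T\to+\infty}J_T(x)$ when this limit exists in $\mathbb R$. We keep the numbering of [4] for the notions of optimality.

**Definition 1.** A path $x$ from $z$ is:

- *(I)-optimal* if $J(x)$ exists and $J(y)\le J(x)$ for every path $y$ from $z$ such that $J(y)$ exists;
- *(III)-optimal* if $\limsup_{T\to+\infty}(J_T(y)-J_T(x))\le0$ for every path $y$ from $z$.

We call $x$ *optimal* when it has one of these two properties.

An optimal path is an extremal, that is, a solution of the Euler–Lagrange equation [5]. We do not assume that an optimal path starts from every point.

## 2. NOTIONS ATTACHED TO AN OPTIMAL PATH

The second variation along an extremal $x$ is
$$Q(u,w):=\int_\tau^{+\infty}D^2_{(x,v)}L(t,x,\dot x)\big((u,\dot u),(w,\dot w)\big)\,dt,$$
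where $u$ and $w$ are piecewise $C^1$ and one of them has bounded support. A *Jacobi field* is a solution $h$ of
$$L_{xx}h+L_{xv}\dot h=\frac d{dt}\big[L_{vx}h+L_{vv}\dot h\big].$$
For such a field, an integration by parts gives
$$Q(h,w)=0\quad\text{whenever $w$ has bounded support and $w(\tau)=0$.}\tag{1}$$
We write $|u|_1(t):=\|u(t)\|+\|\dot u(t)\|$.

**Definition 2** ([4], Def. 4). The point $+\infty$ is *conjugate to* $\tau$ along $x$ if some Jacobi field $h\not\equiv0$ satisfies $h(\tau)=0$ and $h(t)\to0$ as $t\to+\infty$.

## 3. A BRIEF SURVEY OF RELATED RESULTS

For a finite horizon, the corresponding set was studied by Cannarsa, Mennucci and Sinestrari [8]; see also [9], Chapter 6. For sufficiently smooth data, it is countably $\mathcal H^n$-rectifiable in $\mathbb R^{1+n}$. For $C^\infty$ data, those of its points from which the optimal path is unique form a set of dimension at most $n-1$. Bressan, Mazzola and Nguyen [6] treat generic terminal costs.

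These works use a smooth finite-dimensional family of extremals, parametrized by the terminal point, which contains all the optimal paths. An infinite-horizon problem has no terminal point, and smooth data need not give smooth optimal policies. We refer to Araujo [2] for discrete time, and to Agrachev [1] for the role of the discount. We know of no earlier estimate of the dimension of the conjugate locus at infinity.

Several of our tools come from elsewhere. Exchanging the tails of two optimal curves is Monge's argument, used by Mather [12] for Lagrangian systems. Assertion (ii) of Theorem 1 is analogous to the negligibility of the ends of transport rays [7]. Fractal cut loci were built by Itoh and Sabau [11] for metrics of finite smoothness. The count in Lemma 4 is modelled on the one for self-affine carpets [13].

## 4. THE ASSUMPTIONS

For a path $x$ from $(\tau,\eta)$, we consider the following conditions.

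- $(O,x)$: $x$ is optimal.
- $(U,x)$: There is $M\ge1$ such that the tube $\{(t,y,v):t\ge\tau,\ \|y-x(t)\|+\|v-\dot x(t)\|\le1/M\}$ lies in $\mathcal O$, we have $\|D^j_{(x,v)}L\|\le Me^{-\delta t}$ on this tube for $j=2,3,4$, and $L_{vv}\le-M^{-1}e^{-\delta t}I$ along $x$.
- $(K,x)$: $+\infty$ is conjugate to $\tau$ along $x$.
- $(K_a,x)$: Some Jacobi field $h\not\equiv0$ satisfies $h(\tau)=0$ and $|h|_1=O(e^{at})$.
- $(K_*,x)$: Some Jacobi field $h\not\equiv0$ satisfies $h(\tau)=0$ and $\int_\tau^{+\infty}e^{-\delta t}|h|_1^2\,dt<+\infty$.

Under $(U,x)$, the last condition says that the second variation has a kernel in its natural Hilbert space.

We denote by $\Gamma$ (respectively $\Gamma_a$, $\Gamma_*$) the set of initial data of the paths which satisfy $(O,x)$, $(U,x)$ and $(K,x)$ (respectively $(K_a,x)$, $(K_*,x)$). Then
$$\Gamma_{a}\subset\Gamma\subset\Gamma_0\quad(a<0),\qquad\Gamma_a\subset\Gamma_{a'}\subset\Gamma_*\quad(a\le a'<\delta/2).\tag{2}$$

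Only $\Gamma\subset\Gamma_0$ needs a proof. Set $p:=e^{\delta t}(L_{vx}h+L_{vv}\dot h)$. Under $(U,x)$, the pair $(h,p)$ solves a linear system with bounded coefficients, and $\dot h=Bp+O(\|h\|)$ with $B(t)$ uniformly negative definite. Integrate $p(t)\cdot\dot h(t')$ over $t'\in[t,t+\kappa]$, with $\kappa$ small and fixed. This gives $\|p(t)\|\le C(\|h(t)\|+\|h(t+\kappa)\|)$. Hence $\dot h$ is bounded when $h$ is.

## 5. UPPER BOUNDS VIA AN EXCHANGE OF TAILS

A slowly growing Jacobi field produces an elongated cell of points through which almost optimal paths pass. When two such cells meet, the two initial data must be close. It then remains to count disjoint cells.

**Lemma 1.** *Let $x,x'$ be paths from $z,z'$ which are optimal in the same sense, and let $y,y'$ be piecewise $C^1$ paths from $z,z'$.*

*(i) If $y=x$ for large $t$, then $J_T(y)\le J_T(x)$ for large $T$.*

*(ii) If $y=x'$ and $y'=x$ for large $t$, then $J_T(y)+J_T(y')\le J_T(x)+J_T(x')$ for large $T$.*

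*Proof.* In both cases the difference between the two sides is constant for large $T$. Since the sections of $\mathcal O$ are convex, the corners can be rounded off with an arbitrarily small change of this constant [5]. Then (i) follows from Definition 1, and (ii) follows by adding the inequalities of Definition 1 for $x$ and for $x'$. □

Proposition A1 attaches a neighbourhood $\mathcal N$ to each point of $\mathcal O$ at which $L_{vv}<0$, and countably many of these neighbourhoods cover all such points. We fix one of them, with its objects $t^*,Z,\Xi,\Xi',\gamma,S$. We also fix an integer $M$ and one of the two senses of optimality. There are countably many such choices.

A *pair* $(x,h)$ consists of:

- a path $x$, optimal in the chosen sense, which satisfies $(U,x)$ with the constant $M$ and has $(\tau,\eta,\dot x(\tau))\in\mathcal N$;
- a Jacobi field $h$ along $x$ with $h(\tau)=0$ and $\|h(t^*)\|=1$.

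By Proposition A1(i), every nontrivial Jacobi field vanishing at $\tau$ can be normalized in this way. In Lemma 2 and Proposition 1, the constants $C$ and $\varepsilon_0$ depend only on $L$, $\delta$ and the choices just made.

**Definition 3.** Let $0<\varepsilon^2\le r\le\varepsilon$. A pair is *$(\varepsilon,r)$-flat* if there is $T_0\ge t^*+1$ such that
$$\varepsilon\sup_{[\tau,T_0+1]}|h|_1\le\frac1{10M},\qquad
\varepsilon^2\int_{T_0}^{T_0+1}e^{-\delta t}|h|_1^2\,dt+\varepsilon^4\int_\tau^{T_0+1}e^{-\delta t}|h|_1^4\,dt\le r^2.\tag{3}$$
Its *cells* are
$$K_j:=\{x(t^*)+\sigma h(t^*)+k:\ |\sigma|\le j\varepsilon,\ \|k\|\le jr\},\qquad j=1,2.$$

**Lemma 2.** *Let $(x,h)$ be $(\varepsilon,r)$-flat, with initial datum $z$ and $\varepsilon\le\varepsilon_0$. For each $\xi\in K_2$ there is a piecewise $C^1$ path $y_\xi$ from $z$ which equals $\gamma(\cdot;z,\xi)$ on $[\tau,t^*]$, equals $x$ for large $t$, and satisfies $J_T(y_\xi)\ge J_T(x)-Cr^2$ for large $T$.*

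*Proof.* For $\varepsilon_0$ small we have $K_2\subset\Xi'$. Write $\xi=x(t^*)+\sigma h(t^*)+k$ as in the definition of $K_2$. Set
$$w:=\gamma(\cdot;z,\xi)-x-\sigma h\ \text{ on }[\tau,t^*],\qquad w(t):=\max(t^*+1-t,0)\,k\ \text{ for }t\ge t^*.$$
Then $w$ is continuous and $w(\tau)=0$. By Proposition A1(i), $|w|_1\le C(r+\varepsilon^2)\le Cr$.

Let $\chi$ equal $1$ up to $T_0$, vanish after $T_0+1$, and be affine in between. Set $u:=\sigma\chi h+w$ and $y_\xi:=x+u$. By (3), both $x+u$ and $x-u$ lie in the tube of $(U,x)$ when $\varepsilon_0$ is small. The terms of odd order cancel in Taylor's formula, so for large $T$,
$$J_T(x+u)+J_T(x-u)-2J_T(x)\ge Q(u,u)-C\int_\tau^{+\infty}e^{-\delta t}|u|_1^4\,dt.\tag{4}$$

By (1), we have $Q(\chi h,w)=Q(h,w)=0$ and $Q(\chi h,\chi h)=Q((\chi-1)h,\chi h)$. The integrand of the last expression vanishes outside $[T_0,T_0+1]$. Hence (3) shows that the right-hand side of (4) is at least $-Cr^2$. Finally, $J_T(x-u)\le J_T(x)$ by Lemma 1(i). □

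**Proposition 1.** *Let $\varepsilon\le\varepsilon_0$ and $\rho:=r^2/\varepsilon^2$. The initial data of the $(\varepsilon,r)$-flat pairs are covered by at most $C\varepsilon^{-1}r^{1-n}$ sets. Each of these is a $C$-Lipschitz image of a subset of a box in $\mathbb R^{1+n}$ with sides*
$$\rho,\quad\underbrace{r,\dots,r}_{n-1},\quad\varepsilon\rho .$$

*Proof.* Note that $\varepsilon\rho\le r\le\rho$. Each cell $K_1$ lies in $\Xi'$ and has volume at least $\varepsilon r^{n-1}/C$. A maximal family of flat pairs with disjoint cells $K_1$ therefore has at most $C\varepsilon^{-1}r^{1-n}$ members.

Let $(x',h')$ be any flat pair. Its cell $K_1'$ meets the cell $K_1$ of some member $(x,h)$ of the family, at a point $\xi_0$. Let $z'$ and $z$ be the initial data, and set
$$e:=h(t^*),\quad e':=h'(t^*),\quad\theta:=\tau'-\tau,\quad G:=S(z',\cdot)-S(z,\cdot),\quad g:=DG(\xi_0).$$

Take $\xi\in K_2$ and $\xi'\in K_2'$, with the paths $y_\xi$ and $y'_{\xi'}$ of Lemma 2. Continue $\gamma(\cdot;z,\xi')$ after $t^*$ by $y'_{\xi'}$, and continue $\gamma(\cdot;z',\xi)$ by $y_\xi$. The two new paths have total payoff $J_T(y_\xi)+J_T(y'_{\xi'})+G(\xi)-G(\xi')$. Lemmas 1(ii) and 2 give
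$$G(\xi)-G(\xi')\le Cr^2\qquad(\xi\in K_2,\ \xi'\in K_2').\tag{5}$$

First take $\xi'=\xi_0$ and $\xi=\xi_0+k$ with $\|k\|\le r$. Since $D^2G$ is bounded, we obtain $\|g\|\le Cr$. By (A2), $\|z'-z\|\le C(|\theta|+r)$.

Next take $(\xi,\xi')=(\xi_0\pm\varepsilon e,\xi_0)$ and add the two inequalities. Do the same with $(\xi_0,\xi_0\pm\varepsilon e')$. Using (A1) with $j=3$, we obtain
$$\max\{D^2G(\xi_0)(e,e),\,-D^2G(\xi_0)(e',e')\}\le C\rho+C\varepsilon\|z'-z\|.$$
By (A3), the left-hand side is at least $c|\theta|-Cr$. Therefore, for $\varepsilon_0$ small,
$$|\theta|\le\|z'-z\|\le C\rho .$$

Now (A1) gives $\|D^2G\|\le C\rho$ on $\Xi'$. We return to (5) with $(\xi_0\pm\varepsilon e,\xi_0)$ and get $\varepsilon|g\cdot e|\le Cr^2+C\varepsilon^2\rho$, that is, $|g\cdot e|\le C\varepsilon\rho$. Since $\|\xi_0-x(t^*)\|\le2\varepsilon$, we also have $\|DG(x(t^*))-g\|\le C\varepsilon\rho$. Altogether,
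$$|\theta|\le C\rho,\qquad\|DG(x(t^*))\|\le Cr,\qquad|DG(x(t^*))\cdot e|\le C\varepsilon\rho .$$

Thus the map $z'\mapsto(\tau',S_\xi(z',x(t^*)))$ sends $z'$ into a box which depends only on $(x,h)$ and has the stated sides, up to a factor $C$. By (A2), this map has a Lipschitz inverse on its image. □

**Theorem 1.** *(i) For every $a<\delta/2$ we have $\dim\Gamma_a\le D_n(a/\delta)$. Moreover $\dim\Gamma\le n-\frac12$.*

*(ii) The set $\Gamma_*$ has Lebesgue measure zero in $\mathbb R^{1+n}$.*

*Proof.* (i) First let $\alpha:=a/\delta\in(\frac14,\frac12)$. By the countable stability of the dimension, it suffices to treat the pairs which satisfy $|h|_1\le Me^{at}$.

For small $\varepsilon$, define $T_0$ by $\varepsilon Me^{a(T_0+1)}=1/(10M)$. Since $4a>\delta$, the sum in (3) is at most $C_1^2\varepsilon^{1/\alpha}$, with $C_1$ independent of the pair and of $\varepsilon$. Hence, for small $\varepsilon$, all these pairs are $(\varepsilon,r)$-flat with
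$$r=C_1\varepsilon^{1/(2\alpha)},\qquad\rho=C_1^2\varepsilon^{(1-2\alpha)/\alpha}.$$

We cover the boxes of Proposition 1 by cubes in three ways, and let $\varepsilon\to0$.

| Side of the cubes | Total number, up to a constant | Bound on the dimension |
|---|---|---|
| $\varepsilon\rho$ | $\varepsilon^{-2}(\varepsilon\rho)^{1-n}$ | $n-1+2\alpha/(1-\alpha)$ |
| $r$ | $\varepsilon^{-3}r^{2-n}$ | $n-2+6\alpha$ |
| $\rho$ (when $n=1$) | $\varepsilon^{-1}$ | $\alpha/(1-2\alpha)$ |

This proves the bound for $\alpha>\frac14$. The bounds for $\alpha\le\frac14$ and for $\Gamma$ follow from (2) on letting $\alpha$ decrease to $\frac14$.

(ii) Fix $\beta\in(0,1)$, and consider a pair with $\int e^{-\delta t}|h|_1^2<+\infty$. Choose $T_0\ge t^*+1$ such that $\int_{T_0}^{T_0+1}e^{-\delta t}|h|_1^2\le\beta^2/2$. The pair is then $(\varepsilon,\beta\varepsilon)$-flat for all small $\varepsilon$.

Let $E_j$ be the set of initial data of the pairs which are $(\varepsilon,\beta\varepsilon)$-flat for all $\varepsilon\le1/j$. By Proposition 1, the outer measure of $E_j$ is at most $C\rho^2=C\beta^4$. The sets $E_j$ increase, so their union satisfies the same bound. Since $C$ does not depend on $\beta$, the conclusion follows. □

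## 6. THE AUTONOMOUS DISCOUNTED CASE

Let $\mathcal O=\mathbb R\times\Omega$ and $L=e^{-\delta t}\ell(x,v)$, with $\ell\in C^4(\Omega,\mathbb R)$ and $\ell_{vv}<0$. We call a path *bounded* when $(x,\dot x)$ stays in a compact subset of $\Omega$. The strong Jacobi condition $(D'',x)$ of [4] requires that no point of $(0,+\infty]$ be conjugate to $0$.

**Corollary 1.** *Let $E$ be the set of $\eta\in\mathbb R^n$ such that $(D'',x)$ fails for some bounded optimal path $x$ from $(0,\eta)$. Then $E$ is empty if $n=1$, and $\dim E\le n-\frac32$ if $n\ge2$.*

*Proof.* An optimal path has no finite conjugate point [3], so $(D'',x)$ fails only when $(K,x)$ holds. A bounded path satisfies $(U,x)$. A translation in time multiplies the payoff by a positive constant, so it preserves optimality. Hence $\mathbb R\times E\subset\Gamma$. When $E\ne\emptyset$, we have $\dim(\mathbb R\times E)\ge1+\dim E$ ([10], Chap. 7), and Theorem 1 applies. □

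## 7. LOWER BOUNDS VIA LACUNARY POTENTIALS

We use a linear drift and a potential which acts during a sequence of time intervals. On the $k$-th interval, the potential reads the $k$-th digit of the rescaled state and shifts the conjugate time by an amount which depends on this digit.

Fix $a<\delta/2$. The parameters are $\Delta\ge1$, integers $m_1,m_2\ge100$ and $\lambda\in(0,\frac1{200}]$, subject to
$$\lambda e^{(\delta-2a)\Delta}\le\tfrac12,\qquad\lambda m_2^2\le\tfrac12m_1^2.\tag{6}$$
Set $R:=\lfloor1/(100\lambda)\rfloor$. The *row* of $(i,j)\in\mathbb Z^2$ is the residue in $\{0,\dots,R-1\}$ of $(i\bmod m_1)+(j\bmod m_2)$ modulo $R$. Set $c(i,j):=1+\mathrm{row}(i,j)/R\in[1,2)$.

Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac18,\frac18]$ and supported in $[-\frac14,\frac14]$. Define
$$F(s,y):=\sum_{(i,j)\in\mathbb Z^2}c(i,j)(s-i)^2\phi(s-i)\phi(y-j).$$
All the derivatives of $F$ are bounded, and $0\le F\le\frac18$. If $(i,j)\in\mathbb Z^2$ and $|y_0-j|\le\frac18$, then
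$$F(s,y)\le c(i,j)(s-i)^2+(y-y_0)^2\quad\text{on }\mathbb R^2,\tag{7}$$
because the right-hand side exceeds $\frac18$ on the support of every other term of the sum.

Set $t_k:=k\Delta$ and $\psi_k(t):=\psi(t-t_k)$ for $k\ge1$, where $\psi\ge0$ is smooth, supported in $(0,1)$ and of integral $1$. Let $\mu$ be a smooth positive function on $\mathbb R$ with $\mu(t)=e^{(2a-\delta)t}$ for $t\ge1$. In the coordinates $s=e^{-at}x_1$, $y=e^{-\delta t/2}x_2$, our Lagrangian is
$$L=-\tfrac12\mu\dot s^2-\tfrac12\dot y^2+\Pi,\qquad
\Pi(t,s,y):=\frac\kappa2\sum_{k\ge1}\psi_k(t)\lambda^km_1^{-2k}F(m_1^ks,m_2^ky).\tag{8}$$
The number $\kappa>0$ and the values of $\mu$ on $[0,1]$ are chosen below.

We also use the *one-variable version* of this construction. In it we delete $y$, $j$, $m_2$, the factor $\phi(y-j)$ and the second inequality of (6). Lemmas 3 and 4 hold for both versions.

A *digit* is a pair of integers $(i,j)$ with $0\le i<m_1':=\lfloor m_1/100\rfloor$ and $0\le j<m_2':=\lfloor m_2/100\rfloor$. Given a sequence of digits $\omega=((i_k,j_k))_{k\ge1}$, we set
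$$s_k:=\sum_{l\le k}i_lm_1^{-l},\qquad y_k:=\sum_{l\le k}j_lm_2^{-l},\qquad c_k:=c(i_k,j_k).$$
The limits $s_\infty$ and $y_\infty$ satisfy
$$0\le s_\infty-s_k\le m_1^{-k}/50,\qquad0\le y_\infty-y_k\le m_2^{-k}/50.\tag{9}$$
We also set
$$g:=\kappa\sum_k\lambda^kc_k\psi_k,\qquad\tilde g:=\kappa\sum_k2^{-k}\psi_k,\qquad\bar w(t):=\int_t^{+\infty}g .$$
Let $s^\sharp$ be a function equal to $s_k$ on the support of $\psi_k$ for each $k$. By (6), (7) and (9),
$$\Pi(t,s,y)\le\tfrac12g(t)(s-s^\sharp(t))^2+\tfrac12\tilde g(t)(y-y_\infty)^2\quad\text{everywhere.}\tag{10}$$

By (6), $\bar w/\mu\le C\kappa2^{-t/\Delta}$ on $[1,+\infty)$, with $C$ independent of $\omega$ and $\kappa$. We take $\kappa$ so small that, for every $\omega$,
$$\int_1^{+\infty}\bar w/\mu\le\lambda,\qquad\int_1^{+\infty}t\,\tilde g(t)\,dt\le1.\tag{11}$$
We then choose $\mu$ on $[0,1]$ so that $\Theta(t):=\int_1^t1/\mu$ satisfies $\Theta(0)<-1/(\kappa\lambda)$.

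Iterating the right-hand side of the equation $w(t)=\bar w(t)+\int_t^{+\infty}w^2/\mu$, starting from $\bar w$, gives an increasing sequence of functions. By (11) they remain below $2\bar w$, and their limit is a solution on $[1,+\infty)$ with
$$\bar w\le w\le(1+4\lambda)\bar w.\tag{12}$$
For $t\ge1$ we define
$$h(t):=\exp\int_1^tw/\mu,\qquad b(t):=\frac1{h(t)}\int_t^{+\infty}g\,s^\sharp h,\qquad\bar s:=b/w .$$
The functions $h$ and $\dot h$ are bounded, and
$$\dot w=-w^2/\mu-g,\qquad\dot b=-wb/\mu-gs^\sharp.\tag{13}$$
In particular $w(t)h(t)=\int_t^{+\infty}gh$. So $\bar s(t)$ is an average of later values of $s^\sharp$, and
$$\bar s(t)\in[s_k,s_\infty]\quad\text{for }t\ge t_k.\tag{14}$$

**Lemma 3.** *Define $\tau\in(0,1)$ by $\Theta(\tau)=-1/w(1)$. There is a path starting at time $\tau$ from $(s,y)=(\bar s(1),y_\infty)$ which is both (I)- and (III)-optimal for (8). In the coordinates $x$, it satisfies $(K_a,x)$.*

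*Proof.* The time $\tau$ exists because $w(1)\ge\kappa\lambda$. For $t\ge1$ set
$$s(t):=s_\infty+h(t)\int_t^{+\infty}\frac{\dot h}{h^2}\,(\bar s-s_\infty).$$
Since $0\le h(t)\int_t^{+\infty}\dot h/h^2\le1$, (14) gives $s(t)\in[s_k,s_\infty]$ for $t\ge t_k$. Moreover $\mu\dot s=w(s-\bar s)=ws-b$, so (13) gives
$$\frac d{dt}(\mu\dot s)=-g(s-s^\sharp),\qquad\frac d{dt}(\mu\dot h)=-gh.\tag{15}$$

On $[\tau,1]$, where $g=0$, we continue these solutions by
$$h=1+w(1)\Theta,\qquad s=\bar s(1)+(s(1)-\bar s(1))h.$$
Then $h(\tau)=0$, $h>0$ after $\tau$, and $s(\tau)=\bar s(1)$. We set $w:=\mu\dot h/h$ on $(\tau,1]$, so that the first equation of (13) still holds.

By (9), $\Pi$ equals $\frac12g\,(s-s^\sharp)^2$ near the curve $(s(t),y_\infty)$. By (15), this curve is an extremal and $(h,0)$ is a Jacobi field along it. In the coordinates $x$ this field is $(e^{at}h,0)$, which proves $(K_a,x)$.

Let $(s+u,\,y_\infty+\tilde u)$ be any path with the same initial datum. Equality holds in (10) along our curve. So (10) and (15) show that the gain of the other path on $[\tau,T]$ is at most
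$$-\mu(T)\dot s(T)u(T)-\tfrac12\int_\tau^T(\mu\dot u^2-gu^2)-\tfrac12\int_\tau^T(\dot{\tilde u}^2-\tilde g\tilde u^2).$$
The last integral is nonnegative, by (11) and the inequality $\tilde u(t)^2\le t\int_\tau^t\dot{\tilde u}^2$. By (13),
$$\mu\dot u^2-gu^2=\mu(\dot u-wu/\mu)^2+\frac d{dt}(wu^2).$$
Also $wu^2\to0$ at $\tau$, since $w=O(1/(t-\tau))$ and $u=O(t-\tau)$. For $T\ge1$, the gain is therefore at most
$$\big[-w(s-\bar s)u-\tfrac12wu^2\big](T)\le\tfrac12w(T)\big(s(T)-\bar s(T)\big)^2,$$
which tends to $0$. Thus the curve is (III)-optimal. Its payoff converges, because $g$ and $w^2/\mu$ are integrable on $[1,+\infty)$. So it is also (I)-optimal. □

**Lemma 4.** *Let $N$ be the number of digits, and suppose that each row contains at most a fraction $\pi\le 1$ of them. Define $q$ in one of the following ways:*

*(a) $q=\lambda/m_1$, in the one-variable version;*

*(b) $q=\lambda$, in the one-variable version with $m_1\le1/\lambda$;*

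*(c) $q=\min(\lambda,1/m_2)$, in the two-variable version with $m_1\le1/\lambda$.*

*Then the initial data given by Lemma 3 form a set of dimension at least*
$$d_0:=\frac{\log N}{\log(1/q)}+\log\frac1\pi\left(\frac1{\log(1/\lambda)}-\frac1{\log(1/q)}\right).\tag{16}$$

*Proof.* The initial datum is the image of $P(\omega):=(w(1),b(1),y_\infty)$ under a fixed diffeomorphism. It therefore suffices to treat the range of $P$. Below, $c>0$ is independent of $k$ and of the sequences.

Let $\omega$ and $\omega'$ first differ at the $k$-th digit. On $[1,t_k]$ they have the same $g$ and the same $gs^\sharp$. By (13), on this interval
$$\frac d{dt}(w-w')=-\frac{w+w'}\mu(w-w'),\qquad
\frac d{dt}(b-b')=-\frac w\mu(b-b')-\frac{b'}\mu(w-w').$$
Since $0\le b'\le w'$, the coefficients have uniformly bounded integrals, by (11) and (12). Gronwall's lemma shows that the values of $|w-w'|+|b-b'|$ at $1$ and at $t_k$ are uniformly comparable. In particular $P$ is continuous. We now obtain three separation estimates.

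1. By (12), $w(t_k)/(\kappa\lambda^k)\in[c_k,c_k+12\lambda]$. Distinct rows give values of $c_k$ at least $100\lambda$ apart. So if the $k$-th rows differ, then $\|P(\omega)-P(\omega')\|\ge c\lambda^k$.
2. If $i_k\ne i_k'$, then $|\bar s-\bar s'|(t_k)\ge m_1^{-k}/2$, by (9) and (14). Since $w|\bar s-\bar s'|\le|b-b'|+|w-w'|$, we get $\|P(\omega)-P(\omega')\|\ge c(\lambda/m_1)^k$.
3. If $j_k\ne j_k'$, then $\|P(\omega)-P(\omega')\|\ge cm_2^{-k}$, by (9).

When $m_1\le1/\lambda$ we have $m_1'\le R$, so distinct digits with the same $j$ lie in distinct rows. Hence $\|P(\omega)-P(\omega')\|\ge cq^k$ in each of the cases (a), (b), (c).

Give the space of sequences the uniform product probability. Let $A$ be a set of small diameter $d>0$. Let $k\le l$ be the largest integers such that $cq^k>d$ and $c\lambda^l>d$. All the sequences of $P^{-1}(A)$ have the same first $k$ digits. For $k<p\le l$, two of them with the same first $p-1$ digits have the same $p$-th row, by the first estimate. So the outer probability of $P^{-1}(A)$ is at most
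$$N^{-k}\pi^{l-k}\le Cd^{d_0}.$$
The mass distribution principle ([10], Chap. 4) concludes the proof. □

**Theorem 2.** *Let $n\ge1$, $a<\delta/2$ and $d<D_n(a/\delta)$. There is $L\in C^\infty(\mathbb R\times\mathbb R^n\times\mathbb R^n)$, with $L_{vv}<0$, such that $\dim\Gamma_a>d$. If $a<0$, then also $\dim\Gamma>d$. If $a\ge\delta/4$, one can choose $L$ so that every derivative of $e^{\delta t}L$ of order at least two in $(x,v)$ is bounded on $\mathbb R_+\times\mathbb R^{2n}$.*

*Proof.* For $t\ge1$, the Lagrangian (8) reads
$$e^{\delta t}L=-\tfrac12(v_1-ax_1)^2-\tfrac12(v_2-\tfrac\delta2x_2)^2+e^{\delta t}\Pi .$$
On the support of $\psi_k$ we have
$$\big|\partial_{x_1}^i\partial_{x_2}^j(e^{\delta t}\Pi)\big|\le C_{ij}\Big[\lambda e^{\delta\Delta}m_1^{-2}\,(m_1e^{-a\Delta})^i\,(m_2e^{-\delta\Delta/2})^j\Big]^k.\tag{17}$$
Condition $(U,x)$ therefore holds for all the paths of Lemma 3 as soon as the bracket is at most $1$ for $i+j\le4$.

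One can add a state variable $x_p$ by adding $-\frac12e^{-\delta t}v_p^2$ to $L$ and keeping $x_p$ constant along the paths. This multiplies our set of initial data by $\mathbb R$ and raises its dimension by one. It therefore suffices to treat $n=1$ for all $\alpha:=a/\delta$, and $n=2$ for $\frac14\le\alpha\le\frac13$.

*First case: $\alpha\ge\frac14$.* Take
$$m_1=\lfloor e^{a\Delta}\rfloor,\qquad m_2=\lfloor e^{\delta\Delta/2}\rfloor,\qquad\lambda=\tfrac12m_1^2e^{-\delta\Delta},$$
with $\Delta$ large. Then (6) holds, and the bracket in (17) is at most $\frac12$ for all $i,j$. As $\Delta\to+\infty$, the quotients of $\log m_1$, $\log m_2$ and $\log(1/\lambda)$ by $\delta\Delta$ tend to $\alpha$, $\frac12$ and $1-2\alpha$. If $\alpha\le\frac13$, we also have $m_1\le1/\lambda$.

- For $n=1$ and $\alpha\ge\frac13$, use Lemma 4(a) with $N=m_1'$ and $\pi=1/R+1/m_1'$. Then
$$d_0\to\frac\alpha{1-\alpha}+1-\frac{1-2\alpha}{1-\alpha}=\frac{2\alpha}{1-\alpha}.$$
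- For $n=1$ and $\alpha\le\frac13$, use Lemma 4(b) with $N=m_1'$. Then $d_0\to\alpha/(1-2\alpha)$.
- For $n=2$ and $\alpha\le\frac13$, use Lemma 4(c) with $N=m_1'm_2'$ and $\pi=1/R+1/m_2'$. Then
$$d_0\to(2\alpha+1)+1-2(1-2\alpha)=6\alpha .$$

*Second case: $\alpha<\frac14$.* Use the one-variable version with $\Delta=1$, $m_1$ large and $\lambda=\frac12m_1^{-2}e^{4a-\delta}$. The bracket in (17) is at most $\frac12$ for $i\le4$, and the case $i=2$ is the first inequality of (6). Lemma 4(b) gives $d_0\to\frac12$ as $m_1\to+\infty$.

The assertion about $\Gamma$ follows from (2). □

**Remark 1.** We have $D_n(\alpha)>n$ for $\alpha>\frac13$. So the rectifiability recalled in Section 3 fails for $\Gamma_*$, even with uniform bounds on the derivatives of every order at least two in $(x,v)$. This null set can have dimension arbitrarily close to $n+1$.

**Remark 2.** Bounds on the second derivatives alone would not suffice in $(U,x)$. Take the one-variable version with $a<0$, $\Delta=1$ and $\lambda=1/\log m_1$. For large $m_1$, (17) bounds the second derivatives, and Lemma 4(a) gives $d_0\to2$ as $m_1\to+\infty$. After adding variables, $+\infty$ is conjugate to $\tau$ along optimal paths whose initial data have dimension arbitrarily close to $n+1$.

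**Remark 3.** Our examples are nonautonomous, and their paths are in general unbounded when $a>0$. We do not know whether Corollary 1 is sharp for $n\ge2$. Nor do we know whether, for $a<\delta/4$, uniform bounds on the derivatives of order higher than four would lower the exponent $n-\frac12$.

## 8. APPENDIX: SHORT EXTREMALS

**Proposition A1.** *Let $(z_0,v_0)\in\mathcal O$, with $z_0=(\tau_0,\eta_0)$ and $L_{vv}(z_0,v_0)<0$. There exist $t^*>\tau_0$, an open ball $Z\ni z_0$ whose closure lies in $\{\tau<t^*\}$, open balls $\Xi,\Xi'\subset\mathbb R^n$ with $\overline\Xi\subset\Xi'$, an open neighbourhood $\mathcal N$ of $(z_0,v_0)$, and extremals $\gamma(\cdot;z,\xi)$ joining $z\in Z$ to $(t^*,\xi)$, $\xi\in\Xi'$, with the following properties.*

*(i) An extremal with initial data $(z,v)\in\mathcal N$ has $z\in Z$ and coincides on $[\tau,t^*]$ with $\gamma(\cdot;z,\xi)$ for some $\xi\in\Xi$. The first and second derivatives of $(\gamma,\dot\gamma)$ in $\xi$ are uniformly bounded. The Jacobi fields along $\gamma$ which vanish at $\tau$ are the fields $\gamma_\xi\cdot e$, $e\in\mathbb R^n$.*

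*(ii) Let $S(z,\xi):=\int_\tau^{t^*}L(t,\gamma,\dot\gamma)\,dt$. There are $C,c>0$ such that, for all $z,z'\in Z$, all $\xi\in\Xi'$ and all unit vectors $e$, the function $G:=S(z',\cdot)-S(z,\cdot)$ and the number $\theta:=\tau'-\tau$ satisfy*
$$\|D^jG(\xi)\|\le C\|z'-z\|\qquad(j=1,2,3),\tag{A1}$$
$$\|z'-z\|\le C\big(|\theta|+\|DG(\xi)\|\big),\tag{A2}$$
$$-\operatorname{sign}(\theta)\,D^2G(\xi)(e,e)\ge c|\theta|-C\|DG(\xi)\|.\tag{A3}$$

*Proof.* Near $(z_0,v_0)$, the relations $p=-L_v$ and $H=L+p\cdot v$ define a $C^4$ Hamiltonian $H(t,x,p)$ with $H_{pp}>0$. Its flow is $C^3$.

The derivative of the position at time $t^*$ with respect to the initial velocity is $(t^*-\tau_0)(I+o(1))$ as $t^*\to\tau_0$. We fix $t^*$ for which it is invertible. The implicit function theorem then gives the initial velocity as a $C^3$ function $v(z,\xi)$, with $v_\xi$ invertible. On relatively compact balls this yields (i).

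The first variation formula gives
$$S_\eta=-L_v(z,v),\qquad S_\xi=L_v(t^*,\xi,\dot\gamma(t^*)),\qquad S_\tau+H(z,S_\eta)=0.$$
Hence $S$ is $C^4$, which proves (A1). Moreover $S_{\eta\xi}=-L_{vv}v_\xi$ is invertible.

We differentiate the last equation once and twice in $\xi$. Since $H_p=v$, we obtain
$$(\partial_\tau+v\cdot\partial_\eta)S_\xi=0,\qquad
(\partial_\tau+v\cdot\partial_\eta)S_{\xi\xi}(e,e)=-H_{pp}(S_{\eta\xi}e,S_{\eta\xi}e)\le-2c,$$
with $c>0$ uniform. Write $z'-z=\theta(1,v)+(0,\zeta)$. Taylor's formula in $z$ gives
$$DG(\xi)=S_{\xi\eta}\zeta+O(\theta^2+\|\zeta\|^2),\qquad
-\operatorname{sign}(\theta)D^2G(\xi)(e,e)\ge2c|\theta|-C(\|\zeta\|+\theta^2).$$
After shrinking $Z$, the first relation gives $\|\zeta\|\le C(\|DG(\xi)\|+\theta^2)$, which proves (A2). After shrinking $Z$ again, the second gives (A3). Finally we choose $\mathcal N$ small enough for (i) to hold with this $Z$. □

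## REFERENCES

[1] A. Agrachev, Well-posed infinite horizon variational problems on a compact manifold. arXiv:0906.4433 (2009).

[2] A. Araujo, The once but not twice differentiability of the policy function. *Econometrica* **59** (1991) 1383-1393.

[3] J. Blot and N. Hayek, Second-order necessary conditions for the infinite-horizon variational problems. *Math. Oper. Res.* **21** (1996) 979-990.

[4] J. Blot and N. Hayek, Sufficient conditions for infinite-horizon calculus of variations problems. *ESAIM: COCV* **5** (2000) 279-292.

[5] J. Blot and Ph. Michel, First-order necessary conditions for the infinite-horizon variational problems. *J. Optim. Theory Appl.* **88** (1996) 339-364.

[6] A. Bressan, M. Mazzola and K.T. Nguyen, Generic properties of conjugate points in optimal control problems. arXiv:2404.02080 (2024).

[7] L.A. Caffarelli, M. Feldman and R.J. McCann, Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. *J. Amer. Math. Soc.* **15** (2002) 1-26.

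[8] P. Cannarsa, A. Mennucci and C. Sinestrari, Regularity results for solutions of a class of Hamilton-Jacobi equations. *Arch. Rational Mech. Anal.* **140** (1997) 197-223.

[9] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton-Jacobi Equations, and Optimal Control*. Birkhäuser, Boston (2004).

[10] K. Falconer, *Fractal Geometry: Mathematical Foundations and Applications*. Wiley, Chichester (1990).

[11] J. Itoh and S.V. Sabau, Riemannian and Finslerian spheres with fractal cut loci. *Differential Geom. Appl.* **49** (2016) 43-64.

[12] J.N. Mather, Action minimizing invariant measures for positive definite Lagrangian systems. *Math. Z.* **207** (1991) 169-207.

[13] C. McMullen, The Hausdorff dimension of general Sierpiński carpets. *Nagoya Math. J.* **96** (1984) 1-9.
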